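\documentclass[graybox]{svmult}
\usepackage{amsmath,amssymb}

\begin{document}

\title*{Deleting Columns at Random: Breaking the Square-Root Bottleneck with 99\% of the Chirps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Deleting Columns at Random}
\maketitle

\abstract{
Coherence $\mu$ guarantees sparse recovery only up to sparsity about $1/\mu$. Bourgain, Dilworth, Ford, Konyagin and Kutzarova passed this ``square-root bottleneck'' by selecting a minute fraction of the $p^2$ chirps in $\mathbb C^p$. We ask how many chirps really need to be discarded, and which selection is best. We obtain three results. (i) If a random fraction $\theta$ of the columns is deleted from \emph{any} matrix with $n$ unit-norm columns, then $\ell_1$ minimization stably recovers every vector of sparsity up to $c\theta/(\mu\log n)^2$. Thus $99\%$ of the chirps accept sparsity $cp/\log^2p$. (ii) For chirps, the resulting lower isometry bound $\theta-o(1)$ is best possible among all selections. (iii) Random selections are also essentially optimal for the two-sided restricted isometry property, but no $N$ chirps have this property beyond order $Cp^{3/2}/N^{1/2}$.
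}

\section{Introduction}

For an $M\times n$ matrix $\Phi$ with unit-norm columns, let $\delta_K(\Phi)$ be the smallest $\delta$ such that all $K$-sparse vectors $x$ obey
\[
(1-\delta)\|x\|^2\le\|\Phi x\|^2\le(1+\delta)\|x\|^2 .
\]
When $\delta_K$ is small, $\Phi$ has the \textit{restricted isometry property (RIP)} of order $K$, and $\ell_1$ minimization stably recovers all vectors of comparable sparsity. Stable recovery requires $K=O(M/\log(n/M))$, which Gaussian matrices attain~\cite{FR}. For structured matrices, one often knows only the coherence $\mu$, the largest modulus of an inner product between distinct columns. It gives
\begin{equation}\label{eq.coh}
\|\Phi x\|^2\ge\|x\|^2-\mu\|x\|_1^2 ,
\end{equation}
which is informative up to sparsity $1/\mu$. Since $1/\mu=O(\sqrt M)$ when $n\ge2M$, this is called the square-root bottleneck.

The first explicit matrices to pass the bottleneck were built from the \textit{chirps}
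\[
u_{a,b}:=p^{-1/2}\big(e_p(at^2+bt)\big)_{t\in\mathbb F_p},\qquad a,b\in\mathbb F_p,
\]
where $p$ is an odd prime and $e_p(t):=e^{2\pi it/p}$. The matrix $X$ of all $p^2$ chirps, proposed for compressed sensing in~\cite{AHSC}, is badly conditioned beyond sparsity $\sqrt p$. Bourgain et al.~\cite{BDFKK} selected some of its columns so as to get RIP of order $p^{1/2+\epsilon_0}$. Mixon~\cite{Mixon} isolated sufficient conditions on the selection and suggested looking for better selections. Ford, Kutzarova and Shakan~\cite{FKS} reached $\epsilon_0\approx8\times10^{-8}$. Recently, K\"ummerle and Mixon~\cite{KM} obtained order $M^{2/3-o(1)}$ by selecting columns of a different frame.

All of these chirp selections keep fewer than $p^{1.000001}$ columns. This prompts two questions:
\begin{itemize}
\item How many chirps must be discarded to break the bottleneck?
\item Among selections of a given size, which is best, and how far does it go?
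\end{itemize}

If the goal is stable recovery, it is enough to discard one percent, and the reason has nothing to do with chirps. Our main result says that if each column of an arbitrary $\Phi$ is deleted with probability $\theta$, then with high probability, every $x$ supported on the surviving columns satisfies
\begin{equation}\label{eq.intro}
\|\Phi x\|^2\ge(1-\epsilon)\theta\|x\|^2-C_\epsilon\,\mu^2\log^2n\,\|x\|_1^2 .
\end{equation}
Compared with \eqref{eq.coh}, the coherence has been squared. For chirps and fixed $\theta$, we get uniform recovery at sparsity $cp/\log^2p$, within one logarithm of what any matrix of this size can do. Moreover, no selection of chirps improves the constant $\theta$.

If the goal is two-sided RIP, the answer is different. Random selections are again essentially the best, but no $N$ chirps have RIP beyond order $Cp^{3/2}/N^{1/2}$. In particular, a selection of positive density never has RIP beyond order $O(\sqrt p)$.

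Three lines of earlier work are closest to \eqref{eq.intro}. Tropp~\cite{Tropp} and Cand\`es and Plan~\cite{CP} pass the bottleneck for incoherent matrices when the signal is random, as do Calderbank, Howard and Jafarpour~\cite{CHJ} for chirps. Those guarantees cover most supports, whereas \eqref{eq.intro} covers all supports in a submatrix that may contain nearly every column. Next, sparse singular values of matrices with independent columns are estimated in~\cite{ALPT,GLPT,Tik}. These estimates rest on moment assumptions that control the largest sparse singular value, which is unbounded for dense selections of chirps. Finally, for independent rows, the lower isometry bound is known to need far weaker assumptions than the upper one~\cite{LM}. To our knowledge, \eqref{eq.intro} is the first uniform guarantee near sparsity $\mu^{-2}$ for a random set of columns that assumes only incoherence. Our selections are not explicit, although sparsity $p^{1/2+\alpha}$ costs only $O(p^{2\alpha}\log^3p)$ random bits.

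Section~2 collects the general tools, and Section~3 records what we need about chirps. Section~4 proves the main result and applies it to both questions. The technical lemmas are proved in Section~5.

\section{Preliminaries}

Throughout, $\Phi$ is a complex matrix with $n\ge2$ unit-norm columns and coherence at most $\mu$. We put
\[
H:=\Phi^*\Phi-I ,
\]
so $H$ has zero diagonal and entries of modulus at most $\mu$. We write $\Phi_S$ for the submatrix of columns indexed by $S$, and $x_S$ for $x$ with its entries outside $S$ set to zero. The norm $\|\cdot\|$ is Euclidean. The letters $c$ and $C$ denote positive absolute constants whose values may change.

\subsection{The Big-Picture Techniques}

Let's first recall why a one-sided inequality is enough for recovery. Write $\sigma_K(x)$ for the $\ell_1$ distance from $x$ to the $K$-sparse vectors.

\begin{lemma}[standard, cf.\ Chapter 4 in~\cite{FR}]\label{lem.rec}
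Suppose a matrix $A$ satisfies
\begin{equation}\label{eq.nsp}
\|x\|\le\alpha\|Ax\|+\frac{\|x\|_1}{4\sqrt K}\qquad\text{for all }x .
\end{equation}
If $\|b-Ax\|\le\eta$, and $\hat x$ minimizes the $\ell_1$ norm subject to $\|b-A\hat x\|\le\eta$, then $\|\hat x-x\|\le\sigma_K(x)/\sqrt K+4\alpha\eta$.
\end{lemma}

\begin{proof}
Put $e:=\hat x-x$, and let $S$ index the $K$ largest entries of $x$. From $\|\hat x\|_1\le\|x\|_1$ we get $\|e_{S^c}\|_1\le\|e_S\|_1+2\sigma_K(x)$, and so $\|e\|_1\le2\sqrt K\|e\|+2\sigma_K(x)$. Now apply \eqref{eq.nsp} to $e$, using $\|Ae\|\le2\eta$. \qed
\end{proof}

For two-sided estimates, we use a convex version of $\delta_K$.

\begin{definition}
For real $K\ge1$, put $B_K:=\{x:\|x\|\le1,\ \|x\|_1\le\sqrt K\}$ and
\[
\Delta_K(\Phi):=\max_{x,y\in B_K}|\langle Hx,y\rangle| .
\]
For $h\in\mathbb C^n$ and $\tau\ge0$, let $[h]_\tau$ be the vector with entries $\max\{|h_j|-\tau,0\}$.
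\end{definition}

\begin{lemma}[standard]\label{lem.convex}
\begin{description}[(ii)]
\item[(i)] $\delta_K\le\Delta_K$ for integers $K\ge1$, and $\Delta_K\le12\delta_K$ for integers $K\ge2$.
\item[(ii)] $\max_{u\in B_K}|\langle h,u\rangle|=\min_{\tau\ge0}\big(\tau\sqrt K+\|[h]_\tau\|\big)$.
\end{description}
\end{lemma}

\begin{proof}
For (i), the $K$-sparse unit vectors lie in $B_K$. Conversely, sort the entries of $x\in B_K$ by modulus and cut them into blocks of size $K$. The norms of the blocks sum to at most $\|x\|+\|x\|_1/\sqrt K\le2$, so $\Delta_K\le4\delta_{2K}$. A random $K$-subset of a $2K$-set contains a given point with probability $1/2$, and a given pair with probability $(K-1)/(4K-2)\ge1/6$. Since $H$ has zero diagonal, averaging over such subsets gives $\delta_{2K}\le3\delta_K$.

For (ii), the bound $|h_j|\le\tau+([h]_\tau)_j$ gives ``$\le$''. By duality for an intersection of two balls, the maximum equals $\sqrt K\|h'\|_\infty+\|h-h'\|$ for some $h'$. Taking $\tau=\|h'\|_\infty$ gives ``$\ge$''. \qed
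\end{proof}

\subsection{A Brief Introduction to Sampling}

When $\|z\|_1$ is moderate, the vector $Hz$ is an average of vectors with tiny entries. Such averages have short approximate descriptions, so one random set of coordinates can sample all of them fairly.

\begin{lemma}[cf.~\cite{BIK,HR,RV}]\label{lem.sample}
Let $\epsilon,\theta\in(0,1]$, and let $D\subseteq\{1,\ldots,n\}$ contain each index independently with probability $\theta$. With probability at least $1-1/n$, for every $z\in\mathbb C^n$ and every $\tau\ge0$, the vector $g=[Hz]_\tau$ satisfies
\[
\big|\|g_D\|^2-\theta\|g\|^2\big|\le\epsilon\theta\|g\|^2+C\epsilon^{-3}\mu^2\log^2n\,\|z\|_1^2 .
\]
\end{lemma}

For $\tau=0$, estimates of this kind are how one proves RIP for random \emph{rows} of a Fourier matrix~\cite{RV}. Our proof uses the level sets of Haviv and Regev~\cite{HR} together with an entropy descent, a device applied to that problem by Burstein, Iosevich and Krause~\cite{BIK}. We claim no novelty for this method, but we need the threshold $\tau$, so Section~5.1 gives a full proof.

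\section{The Chirp Matrix}

By the Gauss sum formula, the chirps form $p$ orthonormal bases, one for each $a$, and vectors from different bases have inner product of modulus $p^{-1/2}$. The same holds after we add the standard basis. Let $\Psi$ be the resulting $p\times p(p+1)$ matrix. A \textit{selection} is a nonempty set $\Omega\subseteq\mathbb F_p^2$ of chirps, and its \textit{density} is $|\Omega|/p^2$.

\subsection{How to Move a Selection}

The well-known Clifford symmetries of $\Psi$ make every selection behave like a random one on pairs of columns from different bases.

\begin{lemma}\label{lem.sym}
For every selection $\Omega$ of density $\rho$, there is a random set $T$ of column indices of $\Psi$ such that:
\begin{description}[(iii)]
\item[(i)] $\Psi_T$ always equals $X_\Omega$ up to a unitary map, column phases and column order;
\item[(ii)] $\Pr(i\in T)=\rho_1>0$ does not depend on $i$;
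\item[(iii)] for $i,j$ in different bases, $\Pr(j\in T\mid i\in T)=\rho_2$ does not depend on $(i,j)$, and $\rho-1/p\le\rho_2\le\rho$.
\end{description}
\end{lemma}

\begin{proof}
Let $\Gamma$ be the group of permutations of the columns of $\Psi$ that are induced, up to phases, by unitary maps. It preserves the partition into bases. Cyclic shifts, multiplications by $e_p(at^2+bt)$, and the Fourier transform all induce elements of $\Gamma$ (for the last, complete the square). These carry any column to the standard basis vector at $0$. The multiplications fix that vector and permute the chirps transitively. Hence $\Gamma$ is transitive on ordered pairs from different bases.

Take $T:=\gamma^{-1}(\Omega)$ with $\gamma$ uniform in $\Gamma$. Then (i) and (ii) are immediate. For (iii), given $\gamma(i)$, the index $\gamma(j)$ is uniform among the $p^2$ indices outside the basis of $\gamma(i)$. Between $|\Omega|-p$ and $|\Omega|$ of these lie in $\Omega$. \qed
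\end{proof}

\subsection{How to Correlate with Many Chirps}

A pulse of length $\sqrt p$ barely changes under small shifts in time and frequency. It is therefore concentrated in every chirp basis whose rate $a$ is a ratio of small integers. (Ambainis~\cite{Amb} exploited such simultaneous concentration to limit entropic uncertainty relations.) In the other direction, concentration is restrained by the fourth moment estimate for the parabola~\cite{MT}. These observations give the following bounds, proved in Section~5.2.

\begin{lemma}\label{lem.full}
We have $\Delta_K(X)\le3\sqrt K$ for all $K\ge1$, and $\Delta_K(X)\ge c(K^2/p)^{1/3}$ for $C\sqrt p\le K\le p^2$.
\end{lemma}

\section{The Main Result}

\begin{theorem}[deletion squares the coherence]\label{thm.main}
Let $\Phi$ have $n\ge2$ unit-norm columns and coherence at most $\mu$, and let $\epsilon,\theta\in(0,1)$. Delete each column independently with probability $\theta$, and let $\Omega$ index the survivors. With probability at least $1-1/n$, every $x$ supported on $\Omega$ satisfies
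\[
\|\Phi x\|^2\ge(1-\epsilon)\theta\|x\|^2-C\epsilon^{-6}\mu^2\log^2n\,\|x\|_1^2 .
\]
\end{theorem}

Here is the idea. If $\Phi x=0$, then $x=-Hx$, so $x$ is itself one of the vectors covered by Lemma~\ref{lem.sample}. About a $\theta$ fraction of its energy must then sit on the deleted columns, which is impossible if $x$ is supported on $\Omega$.

If $\Phi x$ is merely small, this argument breaks down: $x+Hx=\Phi^*\Phi x$ can be large, because we have no upper isometry bound. To repair it, we approximate $\Phi x$ using all of the columns, including the deleted ones, with the elastic net penalty of Zou and Hastie~\cite{ZH}. The optimality condition supplies the right vector $Hz$.

\begin{proof}
Put $\gamma:=\epsilon/3$, and let $D$ index the deleted columns. Assume the conclusion of Lemma~\ref{lem.sample} with accuracy $\gamma$, and write its error term as $E\|z\|_1^2$, where $E=C\gamma^{-3}\mu^2\log^2n$. Let $x\ne0$ be supported on $\Omega$. We may assume $\|\Phi x\|\le\|x\|$. Set
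\[
\tau:=\frac{\gamma\|x\|^2}{2\|x\|_1},
\]
and let $y\in\mathbb C^n$ minimize $\|\Phi(x-y)\|^2+\|y\|^2+2\tau\|y\|_1$. The first-order condition says that
\begin{equation}\label{eq.kkt}
\Phi^*\Phi(x-y)=y+\tau s
\end{equation}
for some $s$ with $\|s\|_\infty\le1$ and $\langle s,y\rangle=\|y\|_1$. Since $\|u+w\|^2\ge4\operatorname{Re}\langle u,w\rangle$, we get
\begin{equation}\label{eq.energy}
\|\Phi x\|^2\ge4\operatorname{Re}\langle\Phi(x-y),\Phi y\rangle=4\|y\|^2+4\tau\|y\|_1 .
\end{equation}
In particular, $\|y\|_1\le\|x\|^2/(4\tau)=\|x\|_1/(2\gamma)$. Hence $z:=y-x$ satisfies $\|z\|_1\le\|x\|_1/\gamma$. By \eqref{eq.kkt},
\[
Hz=x-2y-\tau s .
\]
Since $x$ vanishes on $D$, the vector $g:=[Hz]_\tau$ satisfies
\begin{equation}\label{eq.entry}
g_j\le2|y_j|\quad(j\in D),\qquad\quad |x_j|\le2|y_j|+g_j+2\tau\quad(j\in\Omega).
\end{equation}
Multiply the second inequality by $|x_j|$ and sum over $j$. By Cauchy--Schwarz and the choice of $\tau$,
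\begin{equation}\label{eq.split}
(1-\gamma)\|x\|\le2\|y_\Omega\|+\|g_\Omega\| .
\end{equation}

Now put $\theta':=(1-\gamma)\theta$, so that $1-\theta'\ge\gamma$. Lemma~\ref{lem.sample} gives
\[
\theta'\big(\|g_\Omega\|^2+\|g_D\|^2\big)\le\|g_D\|^2+E\|z\|_1^2 .
\]
Rearranging and using the first inequality in \eqref{eq.entry},
\begin{equation}\label{eq.transfer}
\frac{\theta'}{1-\theta'}\|g_\Omega\|^2\le4\|y_D\|^2+\gamma^{-3}E\|x\|_1^2 .
\end{equation}
Finally, Cauchy--Schwarz gives $\theta'(A+B)^2\le A^2+\frac{\theta'}{1-\theta'}B^2$ for real $A,B$. Apply this to \eqref{eq.split}, and then use \eqref{eq.transfer} and \eqref{eq.energy}:
\[
(1-\gamma)^3\theta\|x\|^2\le4\|y_\Omega\|^2+4\|y_D\|^2+\gamma^{-3}E\|x\|_1^2\le\|\Phi x\|^2+\gamma^{-3}E\|x\|_1^2 .
\]
Since $(1-\gamma)^3\ge1-\epsilon$, we are done. \qed
\end{proof}

\begin{corollary}\label{cor.rec}
Let $K\le c\theta/(\mu\log n)^2$ be a positive integer. With probability at least $1-1/n$, the matrix $\Phi_\Omega$ satisfies \eqref{eq.nsp} with $\alpha=\sqrt{2/\theta}$. Consequently, for every signal $x$ and all noise of norm at most $\eta$, $\ell_1$ minimization returns $\hat x$ with
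\[
\|\hat x-x\|\le\frac{\sigma_K(x)}{\sqrt K}+\frac{6\eta}{\sqrt\theta}.
\]
\end{corollary}

\begin{proof}
Take $\epsilon=1/2$ in Theorem~\ref{thm.main}, take square roots, and apply Lemma~\ref{lem.rec}. \qed
\end{proof}

For fixed $\theta$, this gives sparsity $\Omega(M/\log^2M)$ whenever $\mu=O(M^{-1/2})$ and $n$ is polynomial in $M$. Besides chirps, that includes every equiangular tight frame, even those with linearly dependent sets of $O(\sqrt M)$ columns~\cite{FMT}. Section~5.3 shows that much less randomness suffices:

\begin{lemma}\label{lem.bits}
Corollary~\ref{cor.rec} remains true, with a smaller $c$, if the deletions are only $k$-wise independent for some $k\ge C(1+\mu K)^2\log^2n$.
\end{lemma}

If $\theta\ge1/n$ is a power of $1/2$, such deletions can be generated from $O(k\log n)$ bits by evaluating a random polynomial over a field of characteristic two. For chirps with $K\ge\sqrt p$, this is $O((K^2/p)\log^3p)$ bits.

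The bottleneck also disappears for independent columns, with no assumption of isotropy or bounded moments:

\begin{corollary}
Let $\varphi_1,\ldots,\varphi_N$ be independent, identically distributed unit vectors with $\Pr(|\langle\varphi_1,\varphi_2\rangle|>\mu)\le N^{-3}$. If $K\le c/(\mu\log N)^2$, then with probability $1-O(1/N)$, the matrix $[\varphi_1\cdots\varphi_N]$ satisfies \eqref{eq.nsp} with $\alpha=2$.
\end{corollary}

\begin{proof}
Draw $4N$ vectors. Their coherence exceeds $\mu$ with probability at most $8/N$. Apply Corollary~\ref{cor.rec} with $\theta=1/2$. At least $N$ vectors survive, except with probability at most $e^{-N/2}$, and the first $N$ survivors have the required distribution. \qed
\end{proof}

We now turn to the second question, starting with the lower isometry bound.

\begin{proposition}\label{prop.sharp}
Let $\Omega$ be any selection of density $1-\theta$, and let $2\sqrt p\le K\le p$. Then some nonzero $K$-sparse $x$ supported on $\Omega$ satisfies
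\[
\|Xx\|^2\le\big(\theta+C\sqrt p/K\big)\|x\|^2 .
\]
\end{proposition}

\begin{proof}
We may assume $K\ge10$. Let $L:=\lfloor\sqrt p\rfloor$ and $v:=L^{-1/2}1_{\{0,\ldots,L-1\}}$. Summing a geometric series gives $|\langle v,u_{0,b}\rangle|^2\le p/(4Lb^2)$ for $0<|b|<p/2$. So the projection $w$ of $v$ onto the span of $\{u_{0,b}:|b|\le K/5\}$ has $m:=\|w\|^2\ge1-C\sqrt p/K$.

Expand $v$ in the standard basis and $w$ in these chirps. This gives a $K$-sparse $x$ with $\Psi x=v-w$, $\|x\|^2=1+m$ and $\|\Psi x\|^2=1-m$. Thus $\langle Hx,x\rangle=-2m\le-m\|x\|^2$, where $H=\Psi^*\Psi-I$. Since $H$ vanishes within each basis, the set $T$ of Lemma~\ref{lem.sym} satisfies
\[
\mathbb E\langle Hx_T,x_T\rangle=\rho_1\rho_2\langle Hx,x\rangle\le-m\rho_2\,\mathbb E\|x_T\|^2 .
\]
Hence some outcome has $x_T\ne0$ and $\|\Psi x_T\|^2\le(1-m\rho_2)\|x_T\|^2$. Now use $1-m\rho_2\le(1-m)+\theta+1/p$ and Lemma~\ref{lem.sym}(i). \qed
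\end{proof}

Fix $\theta\in(0,1)$, and suppose $K/\sqrt p\to\infty$ and $K=o(p/\log^2p)$. Together, Theorem~\ref{thm.main} (with deletion probability slightly below $\theta$) and Proposition~\ref{prop.sharp} determine the optimum:
\[
\max_{|\Omega|\ge(1-\theta)p^2}\ \ \min_{x\ne0\ K\text{-sparse}}\ \frac{\|X_\Omega x\|^2}{\|x\|^2}=\theta+o(1).
\]

It remains to consider two-sided RIP. Bourgain et al.\ increase the order of their matrix using the rescaling bound $\delta_{sK}\le2s\delta_K$ (Lemma~3 in~\cite{Mixon}). Random selection gains whatever this bound wastes:

\begin{theorem}\label{thm.dilute}
Let $\Omega$ contain each column index of $\Phi$ independently with probability $\rho\in(0,1]$. With probability at least $1-1/n$, for all $K\ge1$,
\[
\Delta_K(\Phi_\Omega)\le2\rho\,\Delta_{K/\rho}(\Phi)+C\mu\sqrt K\log n .
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem.sample} to $\Omega$ with $\epsilon=1$. Then every $g=[Hz]_\tau$ satisfies $\|g_\Omega\|\le\sqrt{2\rho}\|g\|+\beta\|z\|_1$, where $\beta=C\mu\log n$. If $x\in B_K$ is supported on $\Omega$, then
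\[
|\langle Hz,x\rangle|\le\tau\sqrt K+\|g_\Omega\|\le\sqrt{2\rho}\,\big(\tau\sqrt{K/\rho}+\|g\|\big)+\beta\|z\|_1 .
\]
Minimizing over $\tau$ and using Lemma~\ref{lem.convex}(ii),
\begin{equation}\label{eq.swap}
|\langle Hz,x\rangle|\le\sqrt{2\rho}\max_{u\in B_{K/\rho}}|\langle Hz,u\rangle|+\beta\|z\|_1 .
\end{equation}
Let $y\in B_K$ also be supported on $\Omega$. Taking $z=y$ gives $u\in B_{K/\rho}$ with $|\langle Hy,x\rangle|\le\sqrt{2\rho}|\langle Hu,y\rangle|+\beta\sqrt K$. A second use of \eqref{eq.swap} gives $|\langle Hu,y\rangle|\le\sqrt{2\rho}\,\Delta_{K/\rho}(\Phi)+\beta\sqrt{K/\rho}$. Combine the two bounds. \qed
\end{proof}

\begin{theorem}[the best selection of chirps]\label{thm.best}
Let $2p\le N\le p^2$ and $\rho:=N/p^2$.
\begin{description}[(b)]
\item[(a)] Every selection $\Omega$ of size $N$ satisfies $\delta_K(X_\Omega)\ge\rho\,\Delta_{K/\rho}(X)/384$ for all integers $K\ge2$.
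\item[(b)] Let $\Omega'$ contain each chirp independently with probability $\rho$. With probability at least $1-p^{-2}$, for all integers $K\ge2$,
\[
\delta_K(X_{\Omega'})\le768\min_{|\Omega|=N}\delta_K(X_\Omega)+C\sqrt{K/p}\,\log p .
\]
\item[(c)] The largest $K^*$ for which some $N$ chirps have $\delta_{K^*}\le0.4$ satisfies
\[
c\min\Big\{\frac{p^2}{N},\frac{p}{\log^2p}\Big\}\le K^*\le C\frac{p^{3/2}}{N^{1/2}} .
\]
\end{description}
\end{theorem}

\begin{proof}
For (a), take $x,y\in B_{K/\rho}$ attaining $\Delta:=\Delta_{K/\rho}(X)$. Color each basis red or blue at random, and restrict $x$ to the red bases and $y$ to the blue ones. Since $H$ vanishes within each basis, this multiplies $\langle Hx,y\rangle$ by $1/4$ on average. So we may assume that $x$ and $y$ use disjoint sets of bases and that $|\langle Hx,y\rangle|\ge\Delta/4$. With $T$ from Lemma~\ref{lem.sym},
\[
\frac{\rho_1\rho_2\Delta}{4}\le\big|\mathbb E\langle Hx_T,y_T\rangle\big|
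\le\Delta_K(X_\Omega)\,\mathbb E\Big[\Big(\|x_T\|+\frac{\|x_T\|_1}{\sqrt K}\Big)\Big(\|y_T\|+\frac{\|y_T\|_1}{\sqrt K}\Big)\Big].
\]
Each of the four terms in the last expectation is at most $\rho_1$. Indeed, Cauchy--Schwarz gives $\mathbb E\|x_T\|\|y_T\|\le\rho_1$. Next, $\mathbb E\|x_T\|_1\|y_T\|_1=\rho_1\rho_2\|x\|_1\|y\|_1\le\rho_1K$. Finally,
\[
\mathbb E\|x_T\|\|y_T\|_1=\rho_1\sum_j|y_j|\,\mathbb E\big[\|x_T\|\ \big|\ j\in T\big]\le\rho_1\|y\|_1\sqrt{\rho_2}\le\rho_1\sqrt K,
\]
and the same holds with $x$ and $y$ exchanged. As $\rho_2\ge\rho/2$, we obtain $\Delta_K(X_\Omega)\ge\rho\Delta/32$. Now apply Lemma~\ref{lem.convex}(i).

Part (b) follows from (a) and Theorem~\ref{thm.dilute}.

For the lower bound in (c), Theorem~\ref{thm.dilute} and Lemma~\ref{lem.full} give
\[
\delta_K(X_{\Omega'})\le6\sqrt{\rho K}+C\sqrt{K/p}\,\log p
\]
with probability at least $1-p^{-2}$. Also, $|\Omega'|\ge N$ with probability at least $1/2$, since an integer mean of a binomial variable is a median. Keep $N$ columns from an outcome where both hold, and note that $K^*\ge1$ in any case.

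For the upper bound, write $K=K^*$. Any $p+1$ chirps are dependent, so $K\le p$, and hence $K/\rho\le p^2$. There is nothing to prove if $K=1$ or $K/\rho<C\sqrt p$. Otherwise, (a) and Lemma~\ref{lem.full} give $0.4\ge c(\rho K^2/p)^{1/3}$, as required. \qed
\end{proof}

To summarize, some $N$ chirps have RIP of order $p^{1-o(1)}$ precisely when $N=p^{1+o(1)}$. Stable recovery at that sparsity, on the other hand, is possible with $N=0.99p^2$.

We have not determined the exact exponent in (c). For $N=p^{1+\eta}$, it lies between $1-\eta$ and $1-\eta/2$. Any improvement of the lower exponent must use the absence of subfields. To see this, consider the chirps $q^{-1/2}e_p(\operatorname{Tr}(at^2+bt))$ over a field $\mathbb F_q$ of odd order. The proofs of (a), (b) and the lower bound in (c) apply unchanged. If $\mathbb F_r$ is a proper subfield, its normalized indicator has squared inner product $r/q$ with each of the $(q/r)^2$ chirps for which $a$ and $b$ have trace zero to $\mathbb F_r$. Thus $\Delta_{(q/r)^2}(X)\ge q/r-1$. For $N=Crq\le q^2$, part (a) then gives $K^*=O(q^2/N)$, which matches the lower bound once $r\ge\log^2q$.

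\section{Proofs of Technical Lemmas}

\subsection{Proof of Lemma~\ref{lem.sample}}

By scaling, assume $\mu=1/2$ and $\|z\|_1=1$, and put $h:=Hz$. We may assume $\tau<1$, since otherwise $g=0$. Let $\{f_\omega\}$ list the $4n$ vectors obtained by multiplying a column of $H$ by $\pm2$ or $\pm2i$. They sum to zero and satisfy $\|f_\omega\|_\infty\le1$. For a probability vector $\lambda$, write $h(\lambda):=\sum_\omega\lambda_\omega f_\omega$. Then $h=h(\lambda^*)$ for some $\lambda^*$: use the weights $|\operatorname{Re}z_k|/2$ and $|\operatorname{Im}z_k|/2$, and spread the remaining mass uniformly.

We first approximate $h$ by multiplicative updates. Start with $\lambda$ uniform, and run stages $l=1,2,\ldots$ with tolerances $t_l:=2^{-l}$. In stage $l$, as long as $\|h-h(\lambda)\|_\infty>t_l$, pick an index $j$ and $\zeta\in\{\pm1,\pm i\}$ with $\operatorname{Re}\zeta(h-h(\lambda))_j>t_l/2$. Put $F(\omega):=\operatorname{Re}\zeta f_\omega(j)\in[-1,1]$, and replace $\lambda$ by the probability vector proportional to $\lambda_\omega e^{t_lF(\omega)/2}$.

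By Hoeffding's lemma, each update lowers the relative entropy $\sum_\omega\lambda^*_\omega\log(\lambda^*_\omega/\lambda_\omega)$ by
\[
\frac{t_l}2\mathbb E_{\lambda^*}F-\log\mathbb E_\lambda e^{t_lF/2}
\ge\frac{t_l}2\big(\mathbb E_{\lambda^*}F-\mathbb E_\lambda F\big)-\frac{t_l^2}8\ge\frac{t_l^2}8 .
\]
The relative entropy starts at no more than $\log4n$ and stays nonnegative. So every stage ends, and the numbers $m_l$ of updates satisfy $\sum_lm_lt_l^2\le8\log4n$.

Let $h^{(l)}$ be $h(\lambda)$ at the end of stage $l$. Put $\tau_l:=2^{-l}\lfloor2^l\tau\rfloor$ and $g^{(l)}:=[h^{(l)}]_{\tau_l}$. Then
\begin{equation}\label{eq.approx}
\|g-g^{(l)}\|_\infty\le2t_l .
\end{equation}
Record each update by the letter $(j,\zeta)$, and record the end of stage $l$ by the $l$th binary digit of $\tau$. After stage $l$ we have a word $w_l$ of length $n_l=l+m_1+\cdots+m_l$ over an alphabet of size $4n+2$. This word alone determines $l$ and $g^{(1)},\ldots,g^{(l)}$. Moreover,
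\begin{equation}\label{eq.length}
\sum_ln_lt_l^2=\frac43\sum_l(m_l+1)t_l^2\le C\log n .
\end{equation}

Next we split the coordinates into levels. Put $\kappa:=\epsilon/10$ and $R:=5/\kappa$. Let $J_l$ be the set of $j$ for which $l$ is the first stage with $g^{(l)}_j\ge Rt_l$. By \eqref{eq.approx}, these sets partition the support of $g$. For $j\in J_l$ we have $g_j^{(l)}\le3Rt_l$. This is clear for $l=1$, and otherwise $g^{(l)}_j\le g_j^{(l-1)}+6t_l\le(2R+6)t_l$. Define
\[
a^{(l)}_j:=(g_j^{(l)})^2\,1_{J_l}(j),\qquad a:=\sum_la^{(l)} .
\]
The vector $a^{(l)}$ is determined by $w_l$ and has entries in $[0,9R^2t_l^2]$. On $J_l$ we have $|g_j-g_j^{(l)}|\le(2/R)g_j^{(l)}$, and therefore
\begin{equation}\label{eq.rel}
|g_j^2-a_j|\le\kappa a_j\qquad\text{for all }j .
\end{equation}

Now we use the randomness. For a fixed $d\in[0,b]^n$, the sum $\sum_{j\in D}d_j$ has variance $V\le b\theta\|d\|_1$. By Bernstein's inequality, it deviates from its mean by more than $\sqrt{2Vu}+bu$ with probability at most $2e^{-u}$. Outside this event,
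\begin{equation}\label{eq.bern}
\big|\|d_D\|_1-\theta\|d\|_1\big|\le\kappa\theta\|d\|_1+2bu/\kappa .
\end{equation}
For every word $w_l$ that arises from some $(z,\tau)$, apply this with $d=a^{(l)}$, $b=9R^2t_l^2$ and $u=n_l\log(4n(4n+2))$. There are at most $(4n+2)^k$ words of length $k$, so the total failure probability is at most $2\sum_{k\ge1}(4n)^{-k}\le1/n$.

On the remaining event, sum \eqref{eq.bern} over $l$ and use \eqref{eq.length}. For every $(z,\tau)$, this gives
\[
\big|\|a_D\|_1-\theta\|a\|_1\big|\le\kappa\theta\|a\|_1+E_0,\qquad E_0:=C\epsilon^{-3}\log^2n .
\]
Combining with \eqref{eq.rel},
\[
\big|\|g_D\|^2-\theta\|g\|^2\big|\le4\kappa\theta\|a\|_1+2E_0\le\frac{4\kappa}{1-\kappa}\theta\|g\|^2+2E_0 .
\]
Since $4\kappa/(1-\kappa)\le\epsilon$, the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem.full}}

In odd characteristic, $t_1+t_2$ and $t_1^2+t_2^2$ determine $\{t_1,t_2\}$. Orthogonality of characters therefore gives $\sum_{a,b}|\langle v,u_{a,b}\rangle|^4\le2\|v\|^4$ for every $v$. By duality and H\"older's inequality,
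\[
\|Xx\|^2\le\sqrt2\,\|x\|_{4/3}^2\le\sqrt2\,\|x\|_1\|x\| .
\]
Hence $\Delta_K(X)\le\sqrt{2K}+1\le3\sqrt K$.

For the lower bound, let $L:=\lfloor\sqrt p\rfloor$ and $v:=L^{-1/2}1_{\{0,\ldots,L-1\}}$. Fix an integer $2\le Q\le L/100$, and put $k_0:=\lfloor L/(100Q)\rfloor$. There are at least $Q^2/2$ coprime pairs $(r,s)\in\{1,\ldots,Q\}^2$. They give distinct rates $a=r/s\in\mathbb F_p$, because $Q^2<p$.

Fix such a rate, and put $\nu_b:=|\langle v,u_{a,b}\rangle|^2$, so that $\sum_b\nu_b=1$. For $|k|\le k_0$,
\[
\sum_b\nu_b\,e_p(bks)=\frac1L\sum_{\substack{0\le t,t'<L\\t-t'=ks}}e_p\big(-rk(t+t')\big).
\]
The sum on the right has at least $0.99L$ terms, each with argument at most $4\pi/100$ in absolute value. So the real part of the left side is at least $0.98$.

Now average over $|k|\le k_0$. The average of $e_p(bks)$ has modulus at most $1/2$ unless $bs/p$ lies within $1/(2k_0+1)$ of an integer. There are $O(Q\sqrt p)$ such exceptional $b$, and they must carry $\nu$-mass at least $0.96$.

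Collecting these chirps over all of our rates gives a set $S$ with $|S|\le C_1Q^3\sqrt p$ and $\|X_S^*v\|^2\ge0.48Q^2$. Thus $\Delta_K(X)\ge0.48Q^2-1\ge Q^2/5$ whenever $K\ge C_1Q^3\sqrt p$. Given $C\sqrt p\le K\le p^2$ with $C$ large (which forces $p$ to be large), the largest admissible $Q$ is at least $c(K/\sqrt p)^{1/3}$. \qed

\subsection{Proof of Lemma~\ref{lem.bits}}

We rerun the proof of Theorem~\ref{thm.main} with $\gamma=1/10$, so that $\kappa$ and $R$ in Section~5.1 are absolute constants. This time we stop the descent at the first stage $L$ for which
\[
2\mu(R+2)t_L\le\frac{\gamma^2}{32K}.
\]
Then $1/t_L=O(1+\mu K)$. By \eqref{eq.length}, every word has length $O((1+\mu K)^2\log n)$. So \eqref{eq.bern} is needed only for $1\le u\le k-2$.

Under full independence, Bernstein's inequality shows that $Z:=\|d_D\|_1-\theta\|d\|_1$ satisfies $(\mathbb EZ^r)^{1/r}\le C(\sqrt{Vr}+br)$ for even $r$. For $r\le k$, this moment is the same under $k$-wise independence. Markov's inequality with $r=2\lceil u/2\rceil$ therefore recovers \eqref{eq.bern}, with $Cbu/\kappa$ in place of $2bu/\kappa$.

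Summing over $l\le L$ now proves the conclusion of Lemma~\ref{lem.sample} for the restriction $g'$ of $g$ to $J_1\cup\cdots\cup J_L$. Every other coordinate has $g_j\le(R+2)t_L$ in the normalization of Section~5.1. Undoing that normalization gives
\[
0\le g_j-g_j'\le\frac{\gamma^2\|z\|_1}{32K}\qquad\text{for all }j .
\]

Inequality \eqref{eq.nsp} is trivial unless $\|x\|_1\le4\sqrt K\|x\|$. In that case, the quantities in the proof of Theorem~\ref{thm.main} satisfy $\tau\ge\gamma\|x\|_1/(32K)\ge\gamma^2\|z\|_1/(32K)$. Hence \eqref{eq.entry} holds with $g'$ in place of $g$ and $3\tau$ in place of $2\tau$. The rest of that proof is unchanged, except that $(1-\gamma)^3$ becomes $(1-3\gamma/2)^2(1-\gamma)>1/2$. We obtain
\[
\frac\theta2\|x\|^2\le\|\Phi x\|^2+C\mu^2\log^2n\,\|x\|_1^2 ,
\]
which gives \eqref{eq.nsp} with $\alpha=\sqrt{2/\theta}$ for $K\le c\theta/(\mu\log n)^2$. \qed

\end{document}
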